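# The worst-case number of Lasserre iterations for the cut polytope at given treewidth

Claude

*Autonomous unpublished manuscript*

The Lasserre hierarchy reaches the cut polytope of the complete graph $K_{w+1}$ in $\lceil (w+1)/2\rceil$ iterations. We show that the largest number of iterations needed by a graph of treewidth $w\ge2$ is exactly $2\lfloor w/2\rfloor$. Our extremal graphs have $2^{O(w^2)}$ nodes. On the other hand, for a graph with $n$ nodes and treewidth $w$, the cut polytope is approximated within $\varepsilon$ in each coordinate after $w/2+O(\sqrt{w\log(n/\varepsilon)})$ iterations.

## 1. Introduction.

**1.1. Preamble.** The *cut polytope* $\mathrm{CUT}(G)$ of a graph $G=(V,E)$ is the convex hull of the vectors $(x_ix_j)_{ij\in E}$ for $x\in\{\pm1\}^V$. The method of Lasserre (2001) yields a decreasing sequence of semidefinite relaxations $Q_t(G)$ of this polytope. The *rank* $\rho_L(G)$ is the first $t$ with $Q_t(G)=\mathrm{CUT}(G)$.

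Laurent (2003) proved that $\rho_L(K_n)\ge\lceil n/2\rceil$ (see also Grigoriev 2001). She conjectured that equality holds, and this was confirmed by Fawzi et al. (2016). So a complete graph needs only half of the $n$ iterations allowed by the general theory.

Sparsity gives a different saving. Using junction trees, Wainwright and Jordan (2004) showed that $w+1$ iterations suffice for a binary problem of treewidth $w$; see Bienstock and Ozbay (2004) for a related result on linear relaxations. For cuts, the symmetry $x\mapsto-x$ lowers this bound to $w$. Hence the largest rank $r(w)$ of a graph of treewidth at most $w$ satisfies

$$\left\lceil\frac{w+1}{2}\right\rceil\le r(w)\le w.\tag{1}$$

Can the two savings be combined? A graph of treewidth $w$ is a subgraph of a clique sum of copies of $K_{w+1}$, and each copy has rank about $w/2$. To our knowledge, neither side of (1) had been improved for general $w$. Binary problems needing as many iterations as they have variables are known, but they involve additional constraints or an objective of full degree (Kurpisz et al. 2017). The bounds on extended formulations in terms of treewidth (Aboulker et al. 2019, Faenza et al. 2022) do not separate $w/2$ from $w$.

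We answer the question in the negative, by proving that

$$r(w)=2\left\lfloor\frac w2\right\rfloor\qquad\text{for all } w\ge2.$$

We also find the exact worst case at given pathwidth, and for unconstrained $0/1$ quadratic programming at given treewidth. For approximation the answer is positive: on graphs of size $2^{o(w)}$, about $w/2$ iterations leave a vanishing error.

The results are stated in §1.2, and the proof is outlined in §1.3. Section 2 contains the lower bounds and §3 the upper bounds. Section 4 restates the main result in terms of sums of squares. The Appendix discusses the extremal graphs.

**1.2. Semidefinite relaxations and treewidth.** Write $x^I:=\prod_{i\in I}x_i$, and let $\mathbf 1$ be the all-ones vector. Let $\mathcal U_t(V)$ consist of the sets $I\subseteq V$ with $|I|\le t$ and $|I|\equiv t \pmod 2$. Let $H_t$ be the space of functions on $\{\pm1\}^V$ spanned by the $x^I$ with $I\in\mathcal U_t(V)$.

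A *functional of order $t$* is a linear map $L:H_{2t}\to\mathbb R$ with $L(1)=1$ and $L(f^2)\ge0$ for all $f\in H_t$. The latter condition says that the moment matrix $(L(x^{I\Delta J}))_{I,J\in\mathcal U_t(V)}$ is positive semidefinite. Then

$$Q_t(G):=\{(L(x_ix_j))_{ij\in E}\mid L\text{ is a functional of order }t\}.$$

Since $f^2=(x_if)^2$, a functional of order $t$ restricts to one of each smaller order.

A *quadratic on $G$* is a function $F=c_0+\sum_{ij\in E}c_{ij}x_ix_j$. We use the following standard duality.

LEMMA 1. *We have $\rho_L(G)\le t$ if and only if every nonnegative quadratic on $G$ is a sum of squares of elements of $H_t$.*

PROOF. Sufficiency is clear. The cone of these sums of squares is closed, because the trace of a Gram matrix equals the mean value of the function that it represents. If $F$ is outside the cone, some linear map $L$ is therefore nonnegative on the cone and has $L(F)<0$. After adding a small positive multiple of a point evaluation and rescaling, we have $L(1)=1$. If $F\ge0$, this gives a point of $Q_t(G)\setminus\mathrm{CUT}(G)$. □

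A *tree decomposition* of $G$ is a tree whose vertices are subsets of $V$, called *bags*. Each edge must lie in a bag, and the bags containing any given node must form a nonempty subtree. The *width* is the largest size of a bag minus one, and the *treewidth* of $G$ is the least possible width. The *pathwidth* is obtained by requiring the tree to be a path. We always assume, as we may, that no bag contains another. There are then at most $|V|$ bags.

The *join* $G\vee G'$ is the disjoint union of $G$ and $G'$ with all edges between them added. If the variable of the new node is set to 1, the quadratics on $K_1\vee G$ become the quadratics on $G$ plus arbitrary linear terms, and $H_t$ becomes the space of all polynomials of degree at most $t$. So $\rho_L(K_1\vee G)$ is the Lasserre rank of unconstrained $0/1$ quadratic programming on $G$.

THEOREM 2. (i) *For $w\ge2$, the maximum of $\rho_L(G)$ over all graphs of treewidth at most $w$ is $2\lfloor w/2\rfloor$.*

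(ii) *For $w\ge3$, the maximum of $\rho_L(G)$ over all graphs of pathwidth at most $w$ is $w-1$.*

(iii) *For $w\ge2$, the maximum of $\rho_L(K_1\vee G)$ over all graphs $G$ of treewidth at most $w$ is $w$.*

*Each maximum is attained by a graph with $2^{O(w^2)}$ nodes.*

THEOREM 3. *Let $G$ have $n$ nodes and treewidth at most $w$, where $w\ge1$. Let $t>w/2$ and set*

$$\gamma:=2^{-w}\sum_{i>t}\binom wi\le\exp\left(-\frac{2(t-w/2)^2}{w}\right).$$

*Then every point of $Q_t(G)$ is within $\ell_\infty$-distance $8n\gamma$ of $\mathrm{CUT}(G)$.*

The estimate for $\gamma$ is Hoeffding's inequality. It follows that, for integer edge weights of total absolute value $\omega\ge1$, the Lasserre bound rounds down to the maximum weight of a cut as soon as $t>w/2+\sqrt{(w/2)\ln(4n\omega)}$.

**1.3. Method of proof for Theorem 2.** The upper bounds come from the following refinement of the junction tree argument.

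PROPOSITION 4. *Let $G$ have a tree decomposition of width at most $w$, where $w\ge1$. Then $\rho_L(G)\le w$. Suppose moreover that $w\ge3$, and that each bag of size $w+1$ has a subset of even size at least 4 which lies in no other bag. Then $\rho_L(G)\le w-1$.*

If $w\ge3$ is odd, the bag itself is such a subset. Let $w\ge4$ be even. A neighbouring bag contains at most one $w$-subset of a given bag of size $w+1$, so in a path decomposition some $w$-subset qualifies. If one node lies in all bags, then deleting it from the bag gives a subset that qualifies. This yields the three upper bounds in Theorem 2; for (iii), we add the new node to every bag and use width $w+1$.

The lower bounds come from two constructions. In the first, the last inexact relaxation still has an arbitrarily large multiplicative gap.

THEOREM 5. *Let $m\ge2$ and $0<\eta<1$. There are a path $P$ with $2^{O(m^2+m\log(1/\eta))}$ nodes, a quadratic $F$ on $K_m\vee P$, and a functional $L$ of order $m-1$ such that $F\ge1$ and $L(F)\le\eta$. Moreover, $F$ is a sum of $|V(K_m\vee P)|$ quadratics, each taking values in $\{0,1\}$ and involving at most three nodes.*

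THEOREM 6. *For every even $w\ge4$ there is a graph $G$ of treewidth $w$, with $2^{O(w^2)}$ nodes, such that $\rho_L(G)\ge w$.*

The graph $K_m\vee P$ has pathwidth at most $m+1$ and equals $K_1\vee(K_{m-1}\vee P)$. So Theorem 5 with $\eta=1/2$ gives the lower bounds in (ii), in (iii), and in (i) for odd $w$. Theorem 6 and the value $\rho_L(K_3)=2$ complete the proof of Theorem 2.

Both constructions use a long path to express the indicator function of a sign pattern as the minimum of a quadratic. The difficulty is that the path variables might then reveal the pattern to polynomials of low degree. We prevent this by averaging over a signed measure that hides where the path changes value.

Theorem 5 also determines the ranks $\rho_N$ and $\rho_{N_+}$ of these graphs for the linear and semidefinite procedures of Lovász and Schrijver (1991), applied to the triangle inequalities. Laurent (2001, 2004) proved that $\rho_L(G)-2\le\rho_{N_+}(G)\le\rho_N(G)$, and that $\rho_N(G)\le s$ if contracting $s$ edges of $G$ leaves no $K_5$-minor. Contracting $m-2$ edges of $K_m\vee P$ leaves $K_2\vee P$, which has treewidth at most 3. Hence all these inequalities are tight at once.

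COROLLARY 7. *For $m\ge2$ and $P$ as in Theorem 5, the graph $G=K_m\vee P$ satisfies $\rho_L(G)=m$ and $\rho_N(G)=\rho_{N_+}(G)=m-2$.*

## 2. Proof of Theorems 5 and 6.

For a signed measure $X$ on a finite set, we write $X(f):=\sum_zX(z)f(z)$. Its positive and negative parts are $X^+$ and $X^-$. We set $|X|:=X^++X^-$ and $\|X\|:=|X|(1)$. Square brackets around a condition denote its indicator.

**2.1. Constructing an almost positive design.** A *word* of length $N$ is a sequence $z\in\{0,1\}^N$ with $z_1=0$ and $z_N=1$. Set

$$U_j(z):=(1-z_j)z_{j+1},\qquad U:=\sum_{j=1}^{N-1}U_j.$$

Thus $U(z)\ge1$ counts the *rises* of $z$. Although every word has a rise, a signed measure can hide this fact from polynomials of low degree. Such measures are the designs for the induction principle of Buss and Pitassi (1998), and they correspond to (a) and (b) below. We also need (c) and (d).

LEMMA 8. *Let $d\ge1$ and $0<\varepsilon\le1/2$. For some $N\le2^{O(d^2+d\log(1/\varepsilon))}$ there is a signed measure $D$ on the words of length $N$ such that*

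(a) $D(1)=1$;

(b) $D(U_jq)=0$ *for all $j$ and all polynomials $q$ of degree at most $d$;*

(c) $\|D\|\le1+\varepsilon$;

(d) $|D|(\sqrt{U-1})\le\varepsilon$.

PROOF. Set $M:=\lceil10^{d+1}/\varepsilon^2\rceil$ and $T_r:=10^{d+1-r}M$. For $r=0,\dots,d+1$ we construct a signed measure $X_r$ on words such that $X_r(1)=1$, such that $X_r(U_jq)=0$ for all monomials $q$ of degree less than $r$, and such that

$$\|X_r\|\le1+\frac1{T_r},\qquad|X_r|([U>1])\le\frac1{T_r},\qquad|X_r|(U)\le10^r.\tag{2}$$

Let $X_0$ be the unit mass at the word $01$.

Suppose that $X=X_r$ is defined on words of length $\ell$, where $r\le d$, and put $T:=T_r$. The new words consist of $T$ blocks of length $\ell$. Let $X^{[b]}$ be the measure that places $X$ on block $b$, zeros on the earlier blocks, and ones on the later blocks. Let $X^{\otimes T}$ be the product measure on concatenations of $T$ words. Define

$$X_{r+1}:=\frac1{T-1}\left(\sum_{b=1}^TX^{[b]}-X^{\otimes T}\right).\tag{3}$$

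Clearly $X_{r+1}(1)=1$. No word occurring in (3) has a rise between two blocks. So let $U_j$ be internal to block $b$, and let $q=q_1\cdots q_T$ be a monomial of degree at most $r$, factored according to the blocks. Then

$$(T-1)X_{r+1}(U_jq)=X(U_jq_b)\left(\prod_{a<b}q_a(\mathbf 0)\prod_{a>b}q_a(\mathbf 1)-\prod_{a\ne b}X(q_a)\right).$$

If $q=q_b$, the second factor vanishes. Otherwise $\deg q_b<r$, and the first factor vanishes.

To check (2), note that $\|X\|^T\le(1+1/T)^T<3$ and that $U$ is additive under concatenation. Therefore

$$\|X_{r+1}\|\le\frac{T+4}{T-1},\qquad|X_{r+1}|([U>1])\le\frac4{T-1},\qquad|X_{r+1}|(U)\le\frac{4T}{T-1}10^r.$$

As $T\ge10$ and $T_{r+1}=T/10$, this gives (2) for $r+1$.

Take $D:=X_{d+1}$. Its words have length $2T_0\cdots T_d$, and (a), (b), (c) hold. By the Cauchy–Schwarz inequality and (2),

$$|D|(\sqrt{U-1})^2\le|D|([U>1])\cdot|D|(U)\le10^{d+1}/M\le\varepsilon^2.\qquad\square$$

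**2.2. Guarded paths.** A *literal* is a function $\pm x_i$. Fix a word length $N$ and literals $A,B,C_1,\dots,C_k$, where $k\ge1$. Set $C_{k+1}:=-B$, and extend the sequence of *guards* $C_s$ with period $k+1$.

Let $R:=(k+1)(N-1)$. Introduce new $\pm1$ variables $y_1,\dots,y_{R-1}$, and put $y_0:=A$ and $y_R:=B$. The *penalty* of this guarded path is

$$\Phi:=\sum_{s=1}^R[y_s\ne y_{s-1}\text{ and }y_s\ne C_s]=\frac14\sum_{s=1}^R(1-y_{s-1}y_s-y_sC_s+y_{s-1}C_s).\tag{4}$$

So at each step the path may, at no cost, keep its value or copy the guard. If all guards equal $A$, then $B=-A$, and the first change of value is charged. Hence

$$\Phi\ge[A=C_1=\dots=C_k=-B].\tag{5}$$

Given a word $z$ and an *index* $i\in\{1,\dots,k\}$, define $z^{(i)}\in\{0,1\}^{\{0,\dots,R\}}$ by $z^{(i)}_R:=1$ and

$$z^{(i)}_{(j-1)(k+1)+s}:=z_j+[s\ge i]\,U_j(z)\qquad(1\le j<N,\ 0\le s\le k).\tag{6}$$

The sequence $z^{(i)}$ is a stretched copy of $z$. All its rises occur at the guard $C_i$, and all its falls at the guard $C_{k+1}$.

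We say that the path *follows* $z^{(i)}$ if $y_s=A$ when $z_s^{(i)}=0$ and $y_s=B$ when $z^{(i)}_s=1$. If $A=B$, such a path is constant. If $A=-B$, its falls are free, and its rises are charged exactly when $C_i=A$. So a path following $z^{(i)}$ has

$$\Phi=U(z)\,[A=C_i=-B].\tag{7}$$

LEMMA 9. *Let $f$ be a polynomial of degree at most $t$, and let $i,i'$ be indices. Then $f(z^{(i)})$ has degree at most $2t$ in $z$, and*

$$f(z^{(i)})-f(z^{(i')})=\sum_jU_jq_j\qquad\text{with }\deg q_j\le2t.$$

PROOF. By (6), the entries of $z^{(i)}$ and $z^{(i')}$ have degree at most 2 in $z$. Corresponding entries differ by $0$ or by some $\pm U_j$. Replace the factors of each monomial of $f$ one at a time. □

**2.3. A clique joined to a path.** We prove Theorem 5. Let $k:=m-1$, and give $K_m$ the variables $x_0,\dots,x_k$. Take $D$ from Lemma 8 with $d:=4k$ and $\varepsilon:=\eta/(k4^{k+1})$.

Form the guarded path with $A=x_0$, $B=-x_0$ and $C_i=x_i$ for $1\le i\le k$. Let $P$ be the path on its new nodes, and set

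$$F:=\Phi+\sum_{i=1}^k\frac{1-x_0x_i}2.$$

This is a quadratic on $K_m\vee P$ with $R+k=|V(K_m\vee P)|$ terms of the required kind. By (5), $F\ge1$.

The functional will be a signed measure on points with $x_0=1$. For $x=(x_1,\dots,x_k)\ne\mathbf 1$, choose an index $i(x)$ with $x_{i(x)}=-1$. Set $i(\mathbf 1):=1$. Let $p(x,z)$ be the point with clique values $(1,x)$ at which the path follows $z^{(i(x))}$. Define

$$\nu:=2\varepsilon D^++2D^-,\qquad L_0(f):=D\big(f(p(\mathbf 1,\cdot))\big)+2^k\sum_{x\ne\mathbf 1}\nu\big(f(p(x,\cdot))\big).$$

By (a) and (c), we have $\|D^-\|\le\varepsilon/2$ and $1\le\|D^+\|\le1+\varepsilon/2$. So $\nu$ is a nonnegative measure of mass at most $4\varepsilon$, and $L_0(1)\ge1$.

LEMMA 10. *For every real number $\alpha$ and every function $h$ on words, $D((\alpha+h)^2)\ge-\nu(h^2)$.*

PROOF. We have

$$D^-((\alpha+h)^2)\le\varepsilon\alpha^2+2D^-(h^2),\qquad\alpha^2\le D^+(\alpha^2)\le2D^+((\alpha+h)^2)+2D^+(h^2).$$

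Hence $D^-((\alpha+h)^2)\le2\varepsilon D^+((\alpha+h)^2)+\nu(h^2)$. It remains to use $2\varepsilon\le1$. □

PROPOSITION 11. *We have $L_0(f^2)\ge0$ for all $f\in H_k$.*

PROOF. With $x_0=1$, the function $f$ is a multilinear polynomial $f(x,y)$ of total degree at most $k$. Its only possible monomial divisible by $x_1\cdots x_k$ is that product itself. Therefore

$$\sum_{x\in\{\pm1\}^k}x_1\cdots x_k\,f(x,y)=\alpha\tag{8}$$

for a constant $\alpha$ independent of $y$.

Put $g_x(z):=f(p(x,z))$ and $h:=-\sum_{x\ne\mathbf 1}x_1\cdots x_k\,g_x$. A path following $z^{(i)}$ has $y_s=1-2z_s^{(i)}$, whatever the value of $x$. Substitute the path following $z^{(1)}$ in (8), and use Lemma 9 to change the index to $i(x)$ in the term of $x$. This gives

$$g_{\mathbf 1}-(\alpha+h)=\sum_jU_jq_j,\qquad\deg q_j\le2k.$$

Multiply by $g_{\mathbf 1}+\alpha+h$, which has degree at most $2k$, and apply (b). With Lemma 10 and the Cauchy–Schwarz inequality, we obtain

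$$D(g_{\mathbf 1}^2)=D((\alpha+h)^2)\ge-\nu(h^2)\ge-2^k\sum_{x\ne\mathbf 1}\nu(g_x^2).$$

This is the inequality $L_0(f^2)\ge0$. □

By (7), we have $F(p(\mathbf 1,z))=U(z)$, and $0\le F(p(x,z))\le k$ for $x\ne\mathbf 1$. Since $D(U)=0$ by (b),

$$0\le L_0(F)\le k4^k\|\nu\|\le\eta.$$

So $L:=L_0/L_0(1)$ is a functional of order $k=m-1$ with $L(F)\le\eta$. This proves Theorem 5.

**2.4. Gaining one iteration for even width.** We prove Theorem 6. Let $n:=w+1\ge5$ and $t:=n-2$; both are odd. For a nonempty set $S$ of nodes and a *pattern* $a\in\{\pm1\}^S$, write

$$\delta_a(x):=[x_S=a\text{ or }x_S=-a].$$

We start from $K_n$, with variables $x=(x_1,\dots,x_n)$, and from the function $\delta:=[x_1=\dots=x_n]$. Let $\Gamma$ contain one pattern from each pair $\pm a$ of nonconstant patterns on each $(n-1)$-subset of the nodes. Thus $|\Gamma|\le n2^n$.

LEMMA 12. *There are a quadratic $F_0$ on $K_n$ and numbers $0\le c_a\le2n$ such that $\delta=F_0+\sum_{a\in\Gamma}c_a\delta_a$.*

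PROOF. We have $\delta=2^{1-n}\sum_{|I|\text{ even}}x^I$. As $n$ is odd, every even set misses some node. Grouping the sets by their first missing node gives $\delta=\sum_{j=1}^n\psi_j$, where $\psi_j$ is even, does not depend on $x_j$, and satisfies $|\psi_j|\le1$.

Fix $j$ and a node $s\ne j$. The function

$$\psi_j-\psi_j(\mathbf 1)+\sum_{i\ne j}(1-x_sx_i)$$

is an even function of the variables other than $x_j$. It vanishes on the constant patterns and takes values in $[0,2n]$ on the others. Expand it in the functions $\delta_a$, and sum over $j$. □

Take $D$ from Lemma 8 with $d:=2t$ and $\varepsilon:=1/(n2^{n+1}|\Gamma|)$. For each $a\in\Gamma$, with domain $S$, choose $u,v\in S$ such that $a_u=1$ and $a_v=-1$. Attach a guarded path, on its own new nodes, with

$$A=x_u,\qquad B=x_v,\qquad\{C_1,\dots,C_{n-3}\}=\{a_ix_i\mid i\in S\setminus\{u,v\}\}.$$

By (5), its penalty satisfies $\Phi_a\ge\delta_a$.

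Let $G$ be the graph obtained from $K_n$ by making each set

$$(S\setminus\{u\})\cup\{y_{s-1},y_s\}\qquad(1\le s<R)$$

a clique, for every $a\in\Gamma$. Here $y_0$ stands for the node $u$. These sets have size $n$, and for each $a$ they form a path of bags attached to the bag $\{1,\dots,n\}$. So $G$ has treewidth $w$, and it has $2^{O(w^2)}$ nodes. By (4), the function

$$F:=F_0+\sum_{a\in\Gamma}c_a\Phi_a=\delta+\sum_{a\in\Gamma}c_a(\Phi_a-\delta_a)\tag{9}$$

is a quadratic on $G$. It is nonnegative, and $F(\mathbf 1)=1$.

PROPOSITION 13. *No $f\in H_t$ satisfies $f^2\le F$ and $f(\mathbf 1)=1$.*

PROOF. Suppose that $f$ does. Let $\mathbf z=(z^a)_{a\in\Gamma}$ be a family of words and $\mathbf i=(i_a)_{a\in\Gamma}$ a family of indices. Let $p(x,\mathbf z,\mathbf i)$ be the point with values $x$ on $K_n$ at which the path of $a$ follows $(z^a)^{(i_a)}$. Define

$$\varphi(x):=\sum_{\mathbf z}\left(\prod_{a\in\Gamma}D(z^a)\right)f(p(x,\mathbf z,\mathbf i)).\tag{10}$$

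This value does not depend on $\mathbf i$. Indeed, fix $x$ and the words and indices of all paths but one. Then $f$ is a polynomial of degree at most $t$ in the remaining stretched word. By Lemma 9 and (b), changing the index of that word does not affect the sum.

We first use the same $\mathbf i$ for all $x$. For fixed $\mathbf z$, each path variable is then replaced by a fixed one of $x_1,\dots,x_n$. So $\varphi$ is an odd function of degree at most $n-2$, and it is orthogonal to $x_1\cdots x_n$. Moreover, $\varphi(\mathbf 1)=f(\mathbf 1)=1$ by (a). Hence

$$2+\sum_{x\ne\pm\mathbf 1}x_1\cdots x_n\,\varphi(x)=0.\tag{11}$$

We now fix $x\ne\pm\mathbf 1$ and adapt $\mathbf i$ to $x$. For each $a$, choose $i_a$ such that $C_{i_a}\ne A$ at $x$, if there is such an index, and arbitrarily otherwise. Then $[A=C_{i_a}=-B]=\delta_a(x)$. By (7) and (9),

$$F(p(x,\mathbf z,\mathbf i))=\sum_ac_a\delta_a(x)\,(U(z^a)-1).$$

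Since $f^2\le F$, it follows that $|f(p(x,\mathbf z,\mathbf i))|\le\sqrt{2n}\sum_a\sqrt{U(z^a)-1}$. Inserting this in (10) and using (c) and (d), we find

$$|\varphi(x)|\le\sqrt{2n}\,|\Gamma|\,\varepsilon\,(1+\varepsilon)^{|\Gamma|-1}\le\frac{3}{\sqrt{2n}}\,2^{-n}<2^{-n}.$$

This contradicts (11). □

Suppose that $F=\sum_lf_l^2$ with all $f_l\in H_t$. Then $f:=\sum_lf_l(\mathbf 1)f_l$ has $f(\mathbf 1)=1$, and $f^2\le F$ by the Cauchy–Schwarz inequality. Proposition 13 excludes this, so $\rho_L(G)>t=w-1$ by Lemma 1. This proves Theorem 6.

Using the growth restriction $|f|\le\sqrt F$ is a familiar way of bounding degrees of sums of squares; see Kaniewski et al. (2015) for a symmetric example.

## 3. Proof of Proposition 4 and Theorem 3.

Fix a tree decomposition and a functional $L$ of order $t$. For a bag $W$ with $|W|\le2t$, define the signed measure

$$\mu_W(a):=\tfrac12L(\delta_a)\qquad(a\in\{\pm1\}^W).$$

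It is invariant under $a\mapsto-a$, and it agrees with $L$ on the even functions of $x_W$. So the measures of any two bags have the same marginal on their intersection.

Probability measures on the bags can be *glued* as follows. Root the tree and sample the root bag. Then sample each further bag conditionally on its intersection with its parent, making an arbitrary choice if the condition has probability zero. When the marginals on the intersections agree, this produces a distribution on $\{\pm1\}^V$ with the given marginals on all bags. This is the junction tree argument used by Wainwright and Jordan (2004).

**3.1. Repairing one moment.** We prove Proposition 4. Part (ii) of the next lemma is close to the analysis of the last inexact order by Kurpisz et al. (2017).

LEMMA 14. (i) *If $|W|\le t+1$, then $\mu_W\ge0$.*

(ii) *If $|W|=t+2$ and $t\ge2$, then $\mu_W(a)+\mu_W(b)\ge0$ whenever $a\ne\pm b$.*

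PROOF. (i) Fix $s\in W$. The function $\delta_a$ is the square of $\prod_{i\in W\setminus\{s\}}(a_ix_i+a_sx_s)/2$, which belongs to $H_{|W|-1}$.

(ii) All monomials of $x^W\delta_a$ lie in $H_t$, except $x^W$. The coefficient of $x^W$ is $2^{1-|W|}$ for every $a$. So $x^W(\delta_a-\delta_b)\in H_t$, and its square is $\delta_a+\delta_b$. □

If $t=w$, all the $\mu_W$ are probability measures, and gluing them shows that $(L(x_ix_j))_{ij\in E}\in\mathrm{CUT}(G)$.

Now let $t=w-1\ge2$, and assume the additional hypothesis of Proposition 4. Suppose that $\mu_W(b)=-\theta<0$ for some bag $W$ and pattern $b$. By Lemma 14, we have $|W|=w+1$ and $\mu_W(a)\ge\theta$ for all $a\ne\pm b$. Let $I\subseteq W$ be the even set given by the hypothesis, and replace $\mu_W$ by

$$a\mapsto\mu_W(a)+\theta\,b^Ia^I.$$

This measure is nonnegative, and only its moment at $x^I$ has changed. As $|I|\ge4$, the total mass and the edge moments are preserved. As $I$ lies in no other bag, so are the marginals on the intersections. Repairing all such bags and gluing proves Proposition 4.

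**3.2. Smoothing the bags.** We prove Theorem 3. The kernel is the truncated Fourier sum used by van Dam (1998) for oracle interrogation. See Slot and Laurent (2023) for kernel methods in the Lasserre hierarchy.

Since $t>w/2$, every $\mu_W$ is defined. We may assume that $\gamma\le1/4$, because all coordinates of points of $Q_t(G)$ lie in $[-1,1]$. For a bag $W$, set

$$\kappa(x):=\frac1{2^{|W|}|\mathcal U_t(W)|}\left(\sum_{I\in\mathcal U_t(W)}x^I\right)^2.$$

By Parseval's identity, $\kappa$ is a probability distribution on the multiplicative group $\{\pm1\}^W$. Moreover,

$$\kappa(\mathbf 1)+\kappa(-\mathbf 1)=2^{1-|W|}|\mathcal U_t(W)|=2^{1-|W|}\sum_{i\le t}\binom{|W|-1}i\ge1-\gamma.$$

Each value of the convolution $\mu'_W:=\mu_W*\kappa$ is the value of $L$ at the square of an element of $H_t$. So $\mu'_W$ is a probability measure. By the symmetry of $\mu_W$, we have $\|\mu'_W-\mu_W\|\le2\gamma\|\mu_W\|$. This implies first $\|\mu_W\|\le2$, and then

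$$\|\mu'_W-\mu_W\|\le4\gamma.$$

The smoothed measures of two adjacent bags thus have marginals at distance at most $8\gamma$ on their intersection. Glue the measures $\mu'_W$, and let $\pi_W$ be the marginal of the resulting distribution on $W$. At the root, $\pi_W=\mu'_W$. If $W$ has parent $W'$, then $\pi_W$ and $\mu'_W$ have the same conditional distributions given $W\cap W'$, so

$$\|\pi_W-\mu'_W\|\le\|\pi_{W'}-\mu'_{W'}\|+8\gamma.$$

There are at most $n$ bags. Hence $\|\pi_W-\mu_W\|\le8n\gamma$ for every $W$. As each edge lies in a bag, Theorem 3 follows.

## 4. Algebraic interpretation.

By Lemma 1, Theorem 2(iii) says the following. Let $F$ be a quadratic polynomial that is nonnegative on $\{0,1\}^n$, and whose interaction graph has treewidth at most $w$, where $w\ge2$. Then $F$ agrees on $\{0,1\}^n$ with a sum of squares of polynomials of degree at most $w$. Degree $w-1$ does not always suffice.

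For comparison, a nonnegative polynomial of degree $r$ in $w+1$ binary variables is a sum of squares of polynomials of degree at most $\lceil(w+r)/2\rceil$ (Sakaue et al. 2017). The factor $1/2$ for a single bag thus relies on the objective having low degree. Minimizing a quadratic over the variables outside a bag can leave a function of high degree on that bag. In §2.4 this function is $\delta$. Proposition 13 shows that keeping the eliminated variables does not lower the order needed for its certificate.

## Appendix: More on the extremal graphs.

*Forbidden minors.* The graphs of rank at most $t$ form a minor-closed class (Laurent 2004). The smallest complete graph outside this class is $K_{2t+1}$, of treewidth $2t$. By Theorem 2 and Proposition 4, the least treewidth of a forbidden minor is the least even number greater than $t$. This equals $2t$ for $t=1,2$, where $K_3$ and $K_5$ are the only forbidden minors, and it is smaller for every $t\ge3$. For instance, Theorem 6 gives a clique sum of copies of $K_5$ with rank 4, although $\rho_L(K_5)=3$.

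*The number of nodes.* A gap as in Theorem 5 requires exponentially many nodes. Consider a graph with $n$ nodes and treewidth $w\ge5$, and a quadratic on it with $n$ terms of the kind described there. Its edge coefficients have total absolute value at most $3n/4$. By Theorem 3, its gap at order $w-2$ is at most $6n^2(w+1)2^{-w}$. A constant gap therefore forces $n\ge2^{\Omega(w)}$.

This argument does not exclude very small gaps. We do not know whether graphs with polynomially many nodes in $w$ can have rank at least $(1/2+c)w$ for a fixed $c>0$.
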